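# A short convergence proof for the trust-region method with two subproblems and backtracking line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan proposed a trust-region method that switches between a constrained and an unconstrained quadratic subproblem. They showed that its gradients tend to zero along a subsequence if the objective function is twice continuously differentiable and bounded below, and its Hessian and the model Hessians are bounded. We give a short, self-contained proof of this theorem. One inequality, with a free step length, bounds the gradient by the predicted reduction, and two choices of the step length finish the argument. No series is summed and no lower bound for the radius is derived.

**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30.

**Key words:** trust-region, two subproblems, truncated conjugate gradient, global convergence.

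## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is twice continuously differentiable and bounded below. A trust region can hold back a good Newton step. For this reason Tang and Yuan [8] proposed a method for (1) that drops the constraint while the model performs well. It computes its steps by the truncated conjugate gradient method [7, 9] and backtracks along failed trust-region steps, as in [4].

Their main result [8, Theorem 3.1] is that $\liminf\|\nabla f(x_k)\|=0$ when the Hessians of $f$ and of the models are bounded. The proof is by contradiction. Starting from Powell's estimate of the model decrease [5], it shows that the successful steps are summable and compares them with the radii. It then extends summability to the other iterations by geometric series, with separate arguments according to whether the unconstrained subproblem is used finitely or infinitely often.

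For the basic trust-region method there is a well-known shorter route; see [1, Section 6.4] and the recent treatment by Rieussec and Bastin [6, Sections 2 and 3]. One proves Powell's estimate, shows that small radii give successful steps, and deduces by induction that the radius is at least a multiple of the smallest gradient norm seen so far. One then distinguishes finitely from infinitely many successful steps and sums the reductions of $f$. These theorems assume that all steps lie in the trust region and that every failure reduces the radius. Both assumptions fail for the method of [8], so the argument would have to be adapted.

The proof below needs neither Powell's closed-form estimate, nor the lower bound on the radius, nor a summation. Its ingredients are classical. Comparing the step with a steepest descent step is Powell's idea [5], and the estimate at a failed step is the usual one (compare [6, Corollary 2.3]). The division into two cases, according to whether the radii stay away from zero, follows Fletcher [3, Section 5.1], who works with exact subproblem solutions and an accumulation point of bounded iterates. Our contribution is to combine them through inequality (5) below. The result needs no compactness and no information about the length of a step outside the trust region.

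Section 2 recalls the method, Section 3 contains the proof, and Section 4 concludes. For completeness, Section 3 also proves the companion local result of [8].

## 2 The algorithm

All norms are Euclidean. Let $g_k=\nabla f(x_k)$, and let $H_k$ be $\nabla^2f(x_k)$ or a symmetric approximation of it. The trial step $s_k$ approximately minimizes

$$Q_k(s)=g_k^Ts+\tfrac12 s^TH_ks. \tag{2}$$

The constraint $\|s\|\le\Delta_k$ is imposed when the flag $TR_k$ equals $1$ and omitted when it equals $0$. The predicted reduction and the ratio of the trial step are

$$P_k=-Q_k(s_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{P_k}. \tag{3}$$

We consider an infinite run, with $g_k\neq0$ for all $k$. We shall see that $P_k>0$.

The two inner solvers of [8] can be written as one.

**Algorithm 2.1** (Computation of the trial step)

*Step 1.* Set $z_0=0$, $r_0=g_k$, $p_0=-g_k$, $i=0$ and $\mathit{info}=0$.

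*Step 2.* Let $\kappa_i=p_i^TH_kp_i$. If $\kappa_i>0$, go to Step 3. Otherwise set $\mathit{info}=1$ and stop, returning $z_i$ if $\|z_i\|\ge\Delta_k$, and the point $z_i+\sigma p_i$ of norm $\Delta_k$ with $\sigma>0$ if $\|z_i\|<\Delta_k$.

*Step 3.* Let $\alpha_i=\|r_i\|^2/\kappa_i$. If $TR_k=1$ and $\|z_i+\alpha_ip_i\|\ge\Delta_k$, return the point $z_i+\sigma p_i$ of norm $\Delta_k$ with $0<\sigma\le\alpha_i$.

*Step 4.* Set $z_{i+1}=z_i+\alpha_ip_i$ and $r_{i+1}=r_i+\alpha_iH_kp_i$. If a stopping test holds, return $z_{i+1}$. Otherwise set $p_{i+1}=-r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)\,p_i$, increase $i$ by one and go to Step 2.

The stopping tests in [8] are the residual test $\|r_{i+1}\|\le\varepsilon_k\|g_k\|$, a test for slow progress in $Q_k$, and a limit on the number of inner iterations. With $\varepsilon_k<1$, none of them holds before the first move. For global convergence it does not matter which test stops the iteration.

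**Algorithm 2.2** (The method of Tang and Yuan)

*Step 1.* Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<\beta<1$ and $0<\gamma_1<1\le\gamma_2$. Set $k=0$ and $TR_0=0$.

*Step 2.* Compute $s_k$ by Algorithm 2.1 and $\rho_k$ by (3).

*Step 3.* If $f(x_k+s_k)<f(x_k)$, set $x_{k+1}=x_k+s_k$. Otherwise:

- if $TR_k=1$, backtrack along $s_k$ to a point $x_{k+1}$ with $f(x_{k+1})<f(x_k)$;
- if $TR_k=0$, set $x_{k+1}=x_k$, $\Delta_{k+1}=\Delta_k$, $TR_{k+1}=1$ and go to Step 5.

*Step 4.* Set

$$\Delta_{k+1}=\begin{cases}\gamma_1\Delta_k&\text{if }\rho_k<\eta_1\text{ and }\|s_k\|\le\Delta_k,\\ \gamma_2\Delta_k&\text{if }\rho_k\ge\eta_2\text{ and }(TR_k=1\text{ or }\mathit{info}=1),\\ \Delta_k&\text{otherwise.}\end{cases}$$

The flag changes from $0$ to $1$ if $\rho_k<\eta_2$ or $\mathit{info}=1$. It changes from $1$ to $0$ if this is the second consecutive iteration with flag $1$ and ratio greater than $\beta$. Otherwise $TR_{k+1}=TR_k$.

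*Step 5.* Increase $k$ by one and go to Step 2.

Since $TR_k=1$ implies $\|s_k\|\le\Delta_k$, the first line of the update covers both cases in which [8] reduces the radius. The global convergence proof uses only three properties of these rules.

**(A)** $f(x_{k+1})\le\min\{f(x_k),\,f(x_k+s_k)\}$.

**(B)** If $\Delta_{k+1}<\Delta_k$, then $\Delta_{k+1}=\gamma_1\Delta_k$, $\rho_k<\eta_1$ and $\|s_k\|\le\Delta_k$.

**(C)** If $\rho_k<\eta_1$ for all large $k$, then $\Delta_k\to0$.

Properties (A) and (B) restate Steps 3 and 4. For (C), note that $\rho_k<\eta_1$ always gives $TR_{k+1}=1$. Thus the flag is eventually always $1$, and from then on each iteration multiplies the radius by $\gamma_1$.

## 3 Convergence

The following is Theorem 3.1 of [8]. The uniform bound $\varepsilon_k\le\varepsilon<1$ assumed there is not needed.

**Theorem 3.1.** *Let $f$ be twice continuously differentiable and bounded below, and let $\{x_k\}$ be generated by Algorithm 2.2. Suppose that $\|\nabla^2f(x)\|\le M$ and $\|H_k\|\le M$ for all $x$ and $k$. Then*

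$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4}$$

**Proof.** We first show that

$$\|g_k\|\le\frac{P_k}{t}+\frac{Mt}{2}\qquad\text{for all } 0<t\le\Delta_k. \tag{5}$$

In Algorithm 2.1 we have $r_i=\nabla Q_k(z_i)$ and $r_i^Tp_i=-\|r_i\|^2$. The second identity is clear for $i=0$, and it passes from $i$ to $i+1$ because $r_{i+1}^Tp_i=-\|r_i\|^2+\alpha_i\kappa_i=0$. Hence

$$Q_k(z_i+\sigma p_i)=Q_k(z_i)-\sigma\|r_i\|^2+\tfrac12\sigma^2\kappa_i .$$

This decreases for $0\le\sigma\le\alpha_i$ if $\kappa_i>0$, and for all $\sigma\ge0$ otherwise, so no move increases $Q_k$. The first move descends along $-g_k$, either to the minimizer of $Q_k$ on that ray or to the boundary of the trust region. In both cases, for $0<t\le\Delta_k$,

$$-P_k=Q_k(s_k)\le Q_k\!\left(-t\,g_k/\|g_k\|\right)\le-t\|g_k\|+\tfrac12Mt^2 .$$

This is (5). Taking $t$ small also shows that $P_k>0$.

*Suppose that $\inf_k\Delta_k>0$.* By (C), $\rho_k\ge\eta_1$ for infinitely many $k$. The sequence $\{f(x_k)\}$ is nonincreasing and bounded below, so along these indices (A) gives

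$$\eta_1P_k\le f(x_k)-f(x_{k+1})\to0 .$$

We may therefore eventually take $t=\sqrt{P_k}$ in (5), and $\|g_k\|\le(1+M/2)\sqrt{P_k}\to0$ along these indices.

*Suppose that $\inf_k\Delta_k=0$.* Then $\Delta_{k+1}$ is smaller than all earlier radii for infinitely many $k$. Along these indices (B) gives $\Delta_k=\Delta_{k+1}/\gamma_1\to0$ and, with Taylor's theorem,

$$(1-\eta_1)P_k\le(1-\rho_k)P_k=f(x_k+s_k)-f(x_k)-Q_k(s_k)\le M\Delta_k^2 . \tag{6}$$

Taking $t=\Delta_k$ in (5), we get $\|g_k\|\le\big(\frac1{1-\eta_1}+\frac12\big)M\Delta_k\to0$ along these indices. $\square$

**Remark.** The bound on $\nabla^2f$ enters only in (6), and it is needed only on the level set $L=\{x:f(x)\le f(x_0)\}$. To see this, take an index $k$ as in (6) and put

$$\varphi(\theta)=f(x_k+\theta s_k)+\theta\eta_1P_k .$$

Since $\rho_k<\eta_1$, we have $\varphi(1)>\varphi(0)$, so there is a first $\theta\in[0,1]$ with $\varphi'(\theta)\ge0$. As $\varphi$ does not increase on $[0,\theta]$, the segment from $x_k$ to $y=x_k+\theta s_k$ lies in $L$. The inequality $\varphi'(\theta)\ge0$ gives

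$$(1-\eta_1)P_k\le(\nabla f(y)-g_k)^Ts_k-\tfrac12s_k^TH_ks_k\le\tfrac32M\Delta_k^2,$$

which serves in place of (6).

We now turn to the local result [8, Theorem 3.2]. Its hypothesis that the relative error tends to zero is used there for the residual actually attained, and we state it in that form. A vanishing tolerance alone does not give this bound if the test for slow progress stops the inner iteration. The proof follows [8] and ends with the usual inexact Newton argument [2].

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $H_k=\nabla^2f(x_k)$, that $x_k\to x^*$, and that $\nabla^2f(x^*)$ is positive definite. Suppose also that $\varepsilon_k\to0$ and that every step returned in Step 4 of Algorithm 2.1 satisfies*

$$\|g_k+H_ks_k\|\le\varepsilon_k\|g_k\|. \tag{7}$$

*Then $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

**Proof.** By Theorem 3.1, $\nabla f(x^*)=0$, so $g_k\to0$. Choose $\mu\in(0,M]$ such that $H_k\succeq\mu I$ for all large $k$, and consider only such $k$. From $Q_k(s_k)<0$ we obtain

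$$\mu\|s_k\|\le2\|g_k\|, \tag{8}$$

and hence $s_k\to0$.

Inequality (5) now holds for all $0<t\le\|s_k\|$. Indeed, if $TR_k=1$, then $\|s_k\|\le\Delta_k$. If $TR_k=0$, the first move minimizes $Q_k$ on the whole ray, so the derivation of (5) applies to every $t>0$. Take $t=\mu\|s_k\|/(2M)$. By (8), $\|g_k\|\ge Mt$, and (5) gives

$$P_k\ge\tfrac12Mt^2=\frac{\mu^2}{8M}\|s_k\|^2 .$$

By the identity in (6) and the continuity of $\nabla^2f$ at $x^*$, we have $|1-\rho_k|P_k=o(\|s_k\|^2)$. Therefore $\rho_k\to1$.

Consequently, for all large $k$, we have $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\ge\Delta_k$, and so eventually $\|s_k\|<\Delta_k$. As $H_k$ is positive definite, such a step is returned in Step 4 of Algorithm 2.1. Now (7) and (8) yield

$$\|g_{k+1}\|\le\|g_k+H_ks_k\|+o(\|s_k\|)=o(\|g_k\|).$$

Near $x^*$, the norm $\|\nabla f(x)\|$ lies between two positive multiples of $\|x-x^*\|$, and the conclusion follows. $\square$

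## 4 Conclusions

Under the assumptions of [8], global convergence of the method with two subproblems follows from inequality (5) with $t=\sqrt{P_k}$ or $t=\Delta_k$. Steps outside the trust region need no separate analysis. The model error is estimated only at iterations that reduce the radius, and such steps never reduce it. The same proof applies to any step computation satisfying (5) and any acceptance and switching rules satisfying (A)–(C).
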